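\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title[The minimax regret of AEGDM]{The Minimax Regret of AEGDM on Realizable Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how small tuning can make the regret of AEGDM, the adaptive gradient method with energy and momentum of Liu and Tian. The method is run without projection, in any dimension, on nonnegative convex Lipschitz losses that vanish at a common point. At each step an arbitrary deterministic rule picks the learning rate and a momentum parameter in $[0,\bar\mu]$, where $\bar\mu\le1$. When the Lipschitz constant and the initial distance are scaled to one and the energy shift is $c\ge1$, the minimax regret over $T$ rounds is, up to absolute constants,
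$$\sqrt T+T^{2/3}c^{-1/3}+(1-\bar\mu)T/c .$$
For fixed $c$, the worst-case regret is therefore linear for every fixed momentum below one, and the best attainable order is $T^{2/3}$. Constant parameters chosen from the horizon attain this order, and no adaptive rule improves it, even in dimension four. If the losses are also $L$-smooth with $L\ge1$, the minimax regret is bounded when $(1-\bar\mu)L/c\le1/14$ and linear when $(1-\bar\mu)L/c\ge1000$.
\end{abstract}

\maketitle

\section{Introduction}

Gradient methods with an adaptive learning rate, such as Adagrad \cite{DHS} and Adam \cite{KB}, are commonly analyzed as algorithms for online convex optimization. The benchmark there is online gradient descent, whose regret over $T$ rounds of convex Lipschitz losses is $O(\sqrt T)$ \cite{Zin}. An adaptive method need not inherit this guarantee, and the regret of Adam can be linear \cite{RKK}.

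AEGD \cite{AEGD} adapts its learning rate through an energy variable $r_t$, which never increases, whatever the base learning rate $\eta$. AEGDM \cite{LT} adds momentum to this mechanism. For convex losses with bounded values and iterates in a bounded convex set, Liu and Tian proved \cite[Theorem 4.3]{LT} that
\begin{equation}\label{old}
R(T)\le C_1\Big(\sum_{i=1}^n\frac1{\eta r_{T,i}}\Big)^{1/2}\sqrt T+C_2 .
\end{equation}
The final energy in \eqref{old} is known only after the run. For fixed $\eta$, the bound is $O(\sqrt T)$ if the energy stays away from zero, and sublinear if the energy decays slowly. In \cite[Remark 4.4]{LT} they asked when this can fail, and suggested scheduling the learning rate according to the observed energy. This leads to the following question.

\smallskip
{\bf What regret can AEGDM guarantee in advance, if its learning rate and momentum are tuned in the best possible way at every step?}
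\smallskip

We answer it up to constants for \emph{realizable} losses, that is, nonnegative losses with a common zero, as for a model that can fit all of its data. We consider the unprojected method stated in \cite[Algorithm 2]{LT} and deterministic tuning rules with momentum in $[0,1]$. For a fixed shift $c$ in the energy $\sqrt{f+c}$, our contributions are these.
\begin{itemize}
\item For every rule we construct realizable convex Lipschitz losses on $\R^4$ with regret $\Omega(T^{2/3})$. If the momentum is bounded away from one, the construction gives regret $\Omega(T)$.
\item We prove a matching, dimension-free $O(T^{2/3})$ bound on this class, with constant parameters $\eta\asymp1/T$ and $1-\mu\asymp T^{-1/3}$. Momentum thus lowers the minimax regret from order $T$ for AEGD to order $T^{2/3}$ for AEGDM.
\item When the losses are also smooth and $c\ge1$ in normalized units, we locate the value of $1-\mu$ that separates bounded from linear regret, up to an absolute factor.
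\item We show that without realizability every rule has linear worst-case regret.
\end{itemize}

\subsection{Further related work}
An energy-dependent regret bound similar to \eqref{old} is proved for the variant SGEM in \cite{SGEM}. Lower bounds on the energy that are uniform in time are known for a single smooth objective without noise, under restrictions on the parameters \cite{AEGD,LT,AGEM,SGEM,AEPG}. They do not apply to a changing sequence of losses. We know of no earlier regret bound for AEGDM that is sublinear and free of the energy, and of no lower bound specific to it.

For the heavy-ball method on a fixed convex objective, limits on acceleration are proved in \cite{GTD} for constant parameters and in \cite{MZ} for predetermined schedules. The cost of momentum in tracking a drifting minimizer is studied in \cite{SHW}. These works involve no energy constraint.

Our lower bound starts from a familiar fact about games: simultaneous gradient steps with nonnegative momentum do badly on a rotating vector field \cite{Gid}. We add a cubic potential that quantifies this for arbitrary adaptive parameters under a step-size budget, and a way of lifting the rotation to element-wise energies. Our upper bound tracks the inner product of the momentum and the iterate, as in \cite{AMMC}, and uses the self-bounding property of smooth losses, as in \cite{SST}. The non-realizable example combines the reweighting of gradients exploited in \cite{RKK} with the known principle that a learner with limited movement has large regret; see \cite{SK} for switching budgets.

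\subsection{Organization}
Section 2 recalls AEGDM and defines its minimax regret. Section 3 describes the hard instance, and Section 4 states the theorems. Section 5 discusses their scope. The proofs are in Appendices A--E.

\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $l_2$ and $l_1$ norms, $z_+=\max\{z,0\}$, and $\sign0=1$. The product $x\odot y$, the quotient $x/y$ and the sign of vectors are element-wise, and $\theta_{t,i}$ is coordinate $i$ of $\theta_t$. The letter $C$ denotes an absolute constant. For $c>0$ we set $\bar c=\max\{c,1\}$ and $\kappa=\bar c/c$, so that $\kappa=1$ when $c\ge1$.

\section{Review of AEGDM}

Let $f_t:\R^n\to[0,\infty)$ be differentiable, fix $c>0$, and put $F_t=\sqrt{f_t(\theta_t)+c}$. Starting from $\theta_0$, $m_0=0$ and $r_0=F_0\mathbf1$, AEGDM iterates
\begin{subequations}\label{alg}
\begin{align}
v_t&=\nabla f_t(\theta_t)/(2F_t),\\
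m_{t+1}&=\mu_tm_t+v_t,\\
r_{t+1}&=r_t/(1+2\eta_tv_t\odot v_t),\\
\theta_{t+1}&=\theta_t-2\eta_tr_{t+1}\odot m_{t+1}.
\end{align}
\end{subequations}
In \cite{LT} the parameters are constant, and $\mu_t=0$ gives AEGD.

Fix $\bar\mu\in[0,1]$ and let $N=1/(1-\bar\mu)\in[1,\infty]$. A \emph{rule} chooses
$$(\eta_t,\mu_t)\in[0,\infty)\times[0,\bar\mu]$$
as any deterministic function of $T$, $\theta_0$ and the functions $f_0,\dots,f_t$. This includes decay schedules, schedules based on $r_t$, line searches and momentum restarts.

We call an instance \emph{realizable} if every $f_t$ is convex with $\|\nabla f_t\|\le G$, and some $\theta^*$ with $\|\theta_0-\theta^*\|\le D$ satisfies $f_t(\theta^*)=0$ for all $t$. The regret is then
$$R(T)=\sum_{t=0}^{T-1}f_t(\theta_t).$$
The instance is $L$-smooth if every $\nabla f_t$ is $L$-Lipschitz; $L=\infty$ imposes no condition. The minimax regret is
$$\mathcal R_T(L)=\inf_{\text{rules}}\ \sup\ R(T),$$
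where the supremum is over realizable $L$-smooth instances in all dimensions.

The scheme \eqref{alg} keeps its form if we translate $\theta$ and divide $\theta$ by $D$, $f_t$ and $c$ by $GD$, and $\eta_t$ by $D/G$. We therefore take $G=D=1$ and $\theta^*=0$. To restore units, multiply regrets by $GD$ and replace $c$ and $L$ by $c/(GD)$ and $LD/G$.

\section{The proposed construction}

Summing the energy update gives
\begin{equation}\label{budget}
\sum_t2\eta_tr_{t+1,i}v_{t,i}^2\le F_0 .
\end{equation}
If $|v_{t,i}|$ stays away from zero, the effective learning rates have a finite sum under every rule. Momentum stretches this budget, because the energy is charged for $v_t$ while the iterate moves along $m_{t+1}$. However, a long memory reacts late to changes. The construction makes the method pay for one or the other.

Our losses will satisfy $f_t(\theta_t)=\ell$ and $\nabla f_t(\theta_t)=\nu g_t/3$, with constants $\ell,\nu>0$ and vectors $g_t\in\R^4$. Set $F=\sqrt{c+\ell}$ and
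\begin{equation}\label{scale}
\hat m_t=\frac{6F}{\nu}m_t,\qquad\rho_t=\frac{r_t}F,\qquad h_t=\frac{\eta_t\nu^2}{18F^2},\qquad E=\frac{6F^2}\nu .
\end{equation}
Then \eqref{alg} becomes
\begin{equation}\label{red}
\begin{aligned}
\hat m_{t+1}&=\mu_t\hat m_t+g_t,&\hat m_0&=0,\\
\rho_{t+1}&=\rho_t/(1+h_tg_t\odot g_t),&\rho_0&=\mathbf1,\\
\theta_{t+1}&=\theta_t-Eh_t\rho_{t+1}\odot\hat m_{t+1},\qquad&\theta_0&=\tfrac12\mathbf1,
\end{aligned}
\end{equation}
where we have fixed $\theta_0$. To obtain realizable losses of size about $\eps$, we need to keep the \emph{margin} $\ip{g_t}{\theta_t}$ above a fixed multiple of $\eps$.

We measure the energy spent by
\begin{equation}\label{clock}
\begin{gathered}
\delta_t=\frac{h_t}{1+h_t},\qquad q_t=\prod_{s<t}(1-\delta_s),\qquad K_t=\exp\Big(\frac1{12}\sum_{s<t}\delta_s\Big),\\
\gamma_t=E(q_t-q_{t+1})=Eh_tq_{t+1},\qquad\alpha_t=\gamma_t/32,\qquad\eps_t=\eps K_t .
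\end{gathered}
\end{equation}
In terms of $\omega_{t,i}=q_t/\rho_{t,i}$, the last two lines of \eqref{red} read
\begin{equation}\label{omega}
\omega_{t+1,i}=\omega_{t,i}\big(1+\delta_t(g_{t,i}^2-1)\big),\qquad\theta_{t+1}=\theta_t-\gamma_t\hat m_{t+1}/\omega_{t+1}.
\end{equation}
Label the four coordinates as two pairs $j\pm$, $j=1,2$, and put
$$x_{t,j}=\theta_{t,j+}-\theta_{t,j-},\qquad W_{t,j}=\tfrac12(\omega_{t,j+}+\omega_{t,j-}),\qquad W_t=\operatorname{diag}(W_{t,1},W_{t,2}).$$
The adversary maintains a planar system
\begin{equation}\label{plane}
M_{t+1}=\mu_tM_t+b_t,\qquad y_{t+1}=y_t-\alpha_tW_{t+1}^{-1}M_{t+1},
\end{equation}
with $M_0=0$ and $y_0=(\frac12,\frac12)$. Here either $b_t=0$ or
\begin{equation}\label{rot}
b_t=u_t+\eps_t\frac{y_t}{\|y_t\|^2},\qquad\|u_t\|=1,\quad\ip{u_t}{y_t}=0,\quad\ip{u_t}{M_t}\ge0 .
\end{equation}
Let $t_*$ be the first $t$ with $K_t^2\ge1/(10\eps)$, or $\infty$ if there is none.

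\begin{algorithm}
\caption{The adversary for \eqref{red}, with parameter $\eps$}\label{adv}
\begin{algorithmic}[1]
\For{$t=0,1,\dots$ while $t<T$}
\If{$t<t_*$}
\State set $b_t=0$ if $\|x_t\|_1\ge\eps$; otherwise choose $b_t$ by \eqref{rot}
\State play $g_{t,j\pm}=\pm\sign(x_{t,j})+b_{t,j}/32$ for $j=1,2$
\State observe $(h_t,\mu_t)$ and update $(M_t,y_t)$ by \eqref{plane}
\Else
\State play $g_t=\sign(\theta_t)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The vector $b_t$ is a rotation with a small radial part, and it slows the approach of $y_t$ to the origin. In a rotation alone, the two components of the gradient would drain their energies at very different rates, which an adaptive rule could exploit. The sign terms keep every $|g_{t,i}|$ close to one. They cancel in a weighted mean of each pair of coordinates, and that mean stays close to $y_t$. After time $t_*$, too little energy remains to reach the origin.

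\section{Theoretical results}

\subsection{Lower bound of the margin}
The first result says how long the adversary can continue.

\begin{theorem}[Persistence of the margin]\label{margin}
Let $0<\eps\le10^{-3}$, $E>0$ and $T\in\mathbb N\cup\{\infty\}$. Assume that
\begin{equation}\label{cases}
\text{\rm(a)}\quad ET\eps^3\le\tfrac1{16}\qquad\text{or}\qquad\text{\rm(b)}\quad EN\eps\le1 .
\end{equation}
Then, for any choices of $h_t\ge0$ and $\mu_t\in[0,\bar\mu]$ in \eqref{red}, Algorithm \ref{adv} is well defined and
$$\|g_t\|\le3,\qquad\ip{g_t}{\theta_t}\ge\eps/40\qquad\text{for all }t<T.$$
\end{theorem}

Appendix \ref{pf-margin} contains the proof. Condition (a) allows a number of rounds of order $\eps^{-3}/E$, whereas the classical perceptron bound is of order $\eps^{-2}$. This is the source of the exponent $2/3$.

\subsection{Lipschitz setting}
Our main result is the following.

\begin{theorem}[Minimax regret]\label{main}
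Let $c>0$, $\bar\mu\in[0,1]$ and $T\ge1$, and set
$$\Psi=\sqrt T+\frac{T^{2/3}}{c^{1/3}}+\frac{(1-\bar\mu)T}c .$$
Then
$$\frac{\Psi}{C\kappa}\le\mathcal R_T(\infty)\le18\kappa\Psi .$$
The lower bounds for the second and third terms hold with $n=4$. The upper bound is attained by the constant parameters $\mu=1-1/\tau$ and $\eta$, where
\begin{equation}\label{tune}
\tau=\min\Big\{N,\max\big\{1,(T/c^2)^{1/3}\big\}\Big\},\qquad\eta=\min\Big\{\frac{2c}T,\frac1{\sqrt{2\kappa\tau^3T}}\Big\}.
\end{equation}
\end{theorem}

Appendix \ref{pf-main} contains the proof.

\begin{remark}\label{rem}
(i) For $c\ge1$, a guarantee of $O(\sqrt T)$ is possible exactly when $c=\Omega(\sqrt T)$. For fixed $c$, no rule turns \eqref{old} into such a guarantee. Knowing $\theta^*$ does not help, since $\theta^*=0$ in all the hard instances.

(ii) The upper bound does not follow from \eqref{old}, whose right-hand side is at least of order $T$ when $\eta=O(1/T)$.

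(iii) If $\bar\mu<1$ and the rule does not use $T$, the proof gives one infinite sequence on which $f_t(\theta_t)$ is a positive constant. The iterates are bounded, by \eqref{budget} and the bounds $|g_{t,i}|\ge1/2$ and $\|\hat m_t\|\le3N$. Thus $R(T)/T\not\to0$ under the hypotheses of \eqref{old}. This covers the default $\mu=0.9$ with any learning-rate schedule.

(iv) The averaged update $m_{t+1}=\mu m_t+(1-\mu)v_t$ is mentioned in \cite[Remark 3.1]{LT} as an alternative with similar observed performance. Its worst-case regret is at least $T/(C\bar c)$ for every constant $\mu\in[0,1)$, even one depending on $T$, and every deterministic choice of $\eta_t$; see Appendix \ref{pf-main}. The running sum is therefore essential to the gain over AEGD.
\end{remark}

\subsection{Smooth setting}
On realizable $L$-smooth losses, online gradient descent has regret $O(L)$ for all $T$ \cite{SST}. AEGDM has bounded regret only if it is allowed enough momentum.

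\begin{theorem}[Momentum threshold]\label{smooth}
Let $c\ge1$, $1\le L<\infty$ and $\bar\mu\in[0,1]$.\\
{\rm(i)} If $(1-\bar\mu)L\le c/14$, then
$$\frac1C\Big(L+\frac{L^2}c\Big)\le\sup_{T\ge1}\mathcal R_T(L)\le C\Big(L+\frac{L^2}c\Big).$$
The upper bound is attained by $\mu=1-1/\tau$ and $\eta=1/(54L\tau^2)$, where $\tau=\max\{1,14L/c\}$. These parameters do not depend on $T$.\\
{\rm(ii)} If $(1-\bar\mu)L\ge1000c$, then $\mathcal R_T(L)\ge(1-\bar\mu)T/(Cc)$ for all $T$, and this holds with $n=4$.
\end{theorem}

Appendix \ref{pf-smooth} contains the proof.

\subsection{Non-realizable setting}
Without a common minimizer, the weights $1/F_t$ can hide a drift in the gradients, and momentum no longer gives sublinear regret.

\begin{theorem}[Linear regret]\label{general}
Let $c>0$, $\bar\mu=1$, $n=1$ and $\theta_0=0$. For every rule and every $T$ there are differentiable convex $f_t:\R\to[0,\infty)$, with $|f_t'|\le1$ and $f_t(\theta_t)+c\le49\bar c$, such that
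$$\sum_{t<T}f_t(\theta_t)-\min_{|\theta|\le1}\sum_{t<T}f_t(\theta)\ge\frac T{840\bar c}-15\bar c .$$
\end{theorem}

Appendix \ref{pf-general} contains the proof.

\section{Discussion}

The exponent $2/3$ balances two costs, both visible in \eqref{trade}. With memory length $\tau=1/(1-\mu)$ and $c\ge1$, the energy budget costs $T/(c\tau)$ and the delay costs $\sqrt{\tau T}$. Theorem \ref{main} shows that adapting the parameters gains at most a constant factor over the best balance of these terms.

The lower bounds concern adversarial sequences and make no claim about independent sampling. We have not treated projection or randomized rules, and the constants are not optimized. We leave open the exact threshold in Theorem \ref{smooth}, the smallest dimension in which the $T^{2/3}$ lower bound holds, and whether $O(T^{2/3})$ is attainable without knowing $T$.

\appendix

\section{Auxiliary lemmas}

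The first two lemmas use the notation of Section 3 and the hypotheses of Theorem \ref{margin}.

\begin{lemma}\label{lem-clock}
We have $q_t\le K_t^{-12}$ and $\sum_t\alpha_tK_{t+1}^6\le E/8$. Moreover, $K_t^2\le1/(8\eps)$ for every finite $t\le t_*$.
\end{lemma}

\begin{proof}
The first bound follows from $1-\delta\le e^{-\delta}$. Since $\delta_t<1$, we have $K_{t+1}\le e^{1/12}K_t$, and hence $K_{t+1}^6\le\sqrt{e/q_t}$. Therefore
$$\sum_t\gamma_tK_{t+1}^6\le\sqrt e\,E\sum_t\frac{q_t-q_{t+1}}{\sqrt{q_t}}\le2\sqrt e\,E\sum_t(\sqrt{q_t}-\sqrt{q_{t+1}})\le4E .$$
Finally, $K_0=1$, and $K_t^2\le e^{1/6}K_{t-1}^2<e^{1/6}/(10\eps)<1/(8\eps)$ for $1\le t\le t_*$.
\end{proof}

\begin{lemma}\label{lem-plane}
Let $k\le\min\{T,t_*\}$ be finite. Suppose that for every $t<k$ the recursion \eqref{plane} holds with $b_t=0$ or $b_t$ as in \eqref{rot}, that $\|y_t\|\ge4\eps_t$, and that
\begin{equation}\label{slow}
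\frac{K_t}{K_{t+1}}\le\frac{W_{t+1,j}}{W_{t,j}}\le\frac{K_{t+1}}{K_t},\qquad j=1,2 .
\end{equation}
Then $\|y_k\|\ge4\eps_k$.
\end{lemma}

\begin{proof}
Since $W_0=I$, \eqref{slow} gives $W_{t,j}\le K_t$ for $t\le k$. Define
$$p_t=\ip{M_t}{y_t}_+,\qquad\tilde p_t=\ip{M_{t+1}}{y_t}_+,\qquad\lambda_t=\ip{M_{t+1}}{W_{t+1}^{-1}M_{t+1}}.$$
By \eqref{plane} and \eqref{rot}, for $t<k$,
\begin{equation}\label{prec}
\tilde p_t\le\mu_tp_t+\eps_t,\qquad p_{t+1}=(\tilde p_t-\alpha_t\lambda_t)_+\le\tilde p_t,\qquad\lambda_t\ge\frac{\|M_{t+1}\|^2}{K_{t+1}} .
\end{equation}
Let $d_t=\int_0^{\alpha_t}(\tilde p_t-s\lambda_t)_+\,ds$. Expanding the square gives
$$\ip{y_t}{W_{t+1}y_t}-\ip{y_{t+1}}{W_{t+1}y_{t+1}}=2\alpha_t\ip{M_{t+1}}{y_t}-\alpha_t^2\lambda_t\le2d_t .$$
By \eqref{slow}, $K_tW_{t,j}$ is nondecreasing in $t$. Multiplying by $K_{t+1}$ and summing, we obtain
$$K_k^2\|y_k\|^2\ge K_k\ip{y_k}{W_ky_k}\ge\frac12-2\sum_{t<k}K_{t+1}d_t .$$
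It suffices to prove
\begin{equation}\label{goal}
\sum_{t<k}K_{t+1}d_t\le\frac18,
\end{equation}
because then $\|y_k\|\ge1/(2K_k)\ge4\eps K_k$ by Lemma \ref{lem-clock}.

\emph{Case (b) of \eqref{cases}.} Since $\bar\mu N+1=N$ and $\eps_t$ is nondecreasing, \eqref{prec} gives $\tilde p_t\le N\eps_t$ by induction. Thus $d_t\le\alpha_tN\eps K_t$, and the sum in \eqref{goal} is at most $N\eps E/8\le1/8$.

\emph{Case (a) of \eqref{cases}.} With the convention $0/0=0$, set
$$\Phi_t=\frac{p_t^3}{\|M_t\|^2},\qquad\tilde\Phi_t=\frac{\tilde p_t^3}{\|M_{t+1}\|^2}.$$
We claim that for $t<k$,
\begin{equation}\label{cubic}
\tilde p_t\le2\eps_t\|M_{t+1}\|,\qquad\tilde\Phi_t\le\Phi_t+4\eps_t^3 .
\end{equation}
We argue by induction. From $p_0=0$, or from $p_t\le\tilde p_{t-1}$ and the previous step, we have $p_t\le2\eps_t\|M_t\|$. There are three possibilities.

If $b_t=0$, then $(\tilde p_t,M_{t+1})=\mu_t(p_t,M_t)$, and \eqref{cubic} follows from $0\le\mu_t\le1$.

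If $b_t\ne0$ and $p_t=0$, then $\tilde p_t\le\eps_t$ and $\|M_{t+1}\|\ge\ip{u_t}{M_{t+1}}\ge1$, which gives \eqref{cubic}.

If $b_t\ne0$ and $p_t>0$, the component of $M_t$ along $y_t$ is $p_t/\|y_t\|\le\|M_t\|/2$. Since we are in the plane and $\ip{u_t}{M_t}\ge0$, it follows that
$$\ip{b_t}{M_t}\ge\ip{u_t}{M_t}\ge\|M_t\|/2 .$$
Projecting $M_{t+1}$ on the direction of $M_t$ gives $\|M_{t+1}\|\ge\mu_t\|M_t\|+\frac12$. Together with $\tilde p_t=\mu_tp_t+\eps_t$, this proves the first inequality in \eqref{cubic}. H\"older's inequality in the form $(a+b)^3/(x+y)^2\le a^3/x^2+b^3/y^2$ proves the second:
$$\tilde\Phi_t\le\frac{(\mu_tp_t+\eps_t)^3}{(\mu_t\|M_t\|+1/2)^2}\le\mu_t\Phi_t+4\eps_t^3 .$$

Now let $\Delta_t=\tilde\Phi_t-\Phi_{t+1}\ge0$. By \eqref{cubic} and $\eps_{t+1}\ge\eps_t$,
$$\frac{\Delta_t}{\eps_t^3}\le4+\frac{\Phi_t}{\eps_t^3}-\frac{\Phi_{t+1}}{\eps_{t+1}^3},\qquad\text{so}\qquad\sum_{t<k}\frac{\Delta_t}{\eps_t^3}\le4T .$$
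If $M_{t+1}=0$, then $d_t=0$. Otherwise the Cauchy--Schwarz inequality and \eqref{prec} give
$$d_t^2\le\alpha_t\int_0^{\alpha_t}(\tilde p_t-s\lambda_t)_+^2\,ds=\alpha_t\frac{\tilde p_t^3-p_{t+1}^3}{3\lambda_t}\le\frac13\alpha_tK_{t+1}\Delta_t .$$
Using Cauchy--Schwarz once more, and then Lemma \ref{lem-clock},
$$\Big(\sum_{t<k}K_{t+1}d_t\Big)^2\le\Big(\frac13\sum_{t<k}\alpha_tK_{t+1}^3\eps_t^3\Big)\Big(\sum_{t<k}\frac{\Delta_t}{\eps_t^3}\Big)\le\frac{ET\eps^3}6\le\frac1{96}.$$
This proves \eqref{goal}.
\end{proof}

The last lemma gives both upper bounds.

\begin{lemma}\label{lem-up}
Run \eqref{alg} on a realizable instance with constant $\eta>0$ and $\mu=1-1/\tau$, where $1\le\tau<\infty$. Let $\Gamma_T=\sum_{t<T}\|\nabla f_t(\theta_t)\|^2$. If
$$\eta\Gamma_T\le2c\qquad\text{and}\qquad\kappa\eta^2\tau^3\Gamma_T\le\tfrac12,$$
then $R(T)\le9\sqrt\kappa/(\eta\tau)$.
\end{lemma}

\begin{proof}
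Set $f_t=0$ for $t\ge T$, which does not change $R(T)$. Then $Q=\sum_{t\ge0}\|v_t\|^2\le\Gamma_T/(4c)$, so $2\eta Q\le1$. Also $c\le F_0^2\le c+1\le2\kappa c$.

Let $V_t=\sum_i\theta_{t,i}^2/r_{t,i}$, so that $V_0\le1/F_0$. Squaring $\theta_{t,i}=\theta_{t+1,i}+2\eta r_{t+1,i}m_{t+1,i}$ gives
\begin{equation}\label{V}
V_{t+1}+4\eta\ip{m_{t+1}}{\theta_{t+1}}\le\sum_i\frac{\theta_{t,i}^2}{r_{t+1,i}}\le(1+2\eta\|v_t\|^2)V_t .
\end{equation}
By \eqref{alg}, $\ip{m_t}{\theta_t}=A_t-B_t$, where $A_0=B_0=0$ and
$$A_{t+1}=\mu A_t+\ip{v_t}{\theta_t},\qquad B_{t+1}=\mu B_t+2\eta\sum_ir_{t+1,i}m_{t+1,i}^2 .$$
Convexity and $f_t(0)=0$ give $\ip{v_t}{\theta_t}\ge f_t(\theta_t)/(2F_t)\ge0$, so $A_t,B_t\ge0$. Young's convolution inequality gives $\sum_t\|m_t\|^2\le\tau^2Q$. Hence
\begin{equation}\label{AB}
\sum_{t\ge1}A_t=\tau\sum_{t<T}\ip{v_t}{\theta_t},\qquad\sum_{t\ge1}B_t\le2\eta F_0\tau^3Q .
\end{equation}
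By \eqref{V}, $X_t=V_t+4\eta\sum_{s\le t}A_s$ satisfies $X_{t+1}\le(1+2\eta\|v_t\|^2)X_t+4\eta B_{t+1}$. For all $t$, therefore,
$$X_t\le e^{2\eta Q}\Big(\frac1{F_0}+8\eta^2F_0\tau^3Q\Big)\le\frac e{F_0}\big(1+4\kappa\eta^2\tau^3\Gamma_T\big)\le\frac9{F_0}.$$
In particular $\|\theta_t\|^2\le F_0V_t\le9$. Thus $f_t(\theta_t)\le3$ and $F_t\le\sqrt{c+3}\le2\sqrt\kappa F_0$. Letting $t\to\infty$ in the bound for $X_t$ and using \eqref{AB}, we conclude that
$$R(T)\le4\sqrt\kappa F_0\sum_{t<T}\ip{v_t}{\theta_t}\le\frac{9\sqrt\kappa}{\eta\tau}.$$
\end{proof}

\section{Proof of Theorem \ref{margin}}\label{pf-margin}

\emph{Step 1: the planar iterate stays away from zero.} We have $\|y_0\|\ge4\eps$. Suppose that $t<\min\{T,t_*\}$ and $\|y_t\|\ge4\eps_t$. Then $b_t$ is well defined and $\|b_t\|\le\sqrt{17}/4\le16/15$. Hence $|g_{t,i}|$ differs from $1$ by at most $1/30$, so $\|g_t\|\le3$ and $|g_{t,i}^2-1|\le1/14$. By \eqref{omega},
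\begin{equation}\label{logw}
\Big|\log\frac{\omega_{t+1,i}}{\omega_{t,i}}\Big|\le\frac{\delta_t}{12}=\log\frac{K_{t+1}}{K_t},
\end{equation}
which implies \eqref{slow}. Lemma \ref{lem-plane} and induction now give $\|y_t\|\ge4\eps_t$ for all finite $t\le\min\{T,t_*\}$.

\emph{Step 2: the true iterate follows the planar one.} Define
$$w_{t,j}=\frac{\omega_{t,j+}}{2W_{t,j}}\in(0,1),\qquad\bar\theta_{t,j}=w_{t,j}\theta_{t,j+}+(1-w_{t,j})\theta_{t,j-}.$$
For $t<\min\{T,t_*\}$ the sign terms cancel within each pair, so $\hat m_{t+1,j+}+\hat m_{t+1,j-}=M_{t+1,j}/16$. Therefore \eqref{omega} gives
$$\bar\theta_{t+1,j}=\bar\theta_{t,j}-\alpha_t\frac{M_{t+1,j}}{W_{t+1,j}}+(w_{t+1,j}-w_{t,j})x_{t,j}.$$
This is the recursion for $y_t$, apart from the last term. If $b_t=0$, then $\omega_{t+1}=\omega_t$ and that term vanishes. Otherwise $\|x_t\|_1<\eps$. Since $w_{t,j}$ is the logistic function of $\log(\omega_{t,j+}/\omega_{t,j-})$, and that function is $\frac14$-Lipschitz, \eqref{logw} gives $|w_{t+1,j}-w_{t,j}|\le\delta_t/24$. As $\bar\theta_0=y_0$, for finite $t\le\min\{T,t_*\}$ we get
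\begin{equation}\label{track}
\|\bar\theta_t-y_t\|\le\frac\eps{24}\sum_{s<t}\delta_s=\frac\eps2\log K_t\le\frac{\eps_t}2 .
\end{equation}

\emph{Step 3: the margin before $t_*$.} Let $t<\min\{T,t_*\}$. From $\theta_{t,j+}+\theta_{t,j-}=2\bar\theta_{t,j}+(1-2w_{t,j})x_{t,j}$ we obtain
$$\ip{g_t}{\theta_t}=\|x_t\|_1+\frac1{32}\sum_jb_{t,j}(\theta_{t,j+}+\theta_{t,j-})\ge\frac{29}{30}\|x_t\|_1+\frac1{16}\ip{b_t}{\bar\theta_t}.$$
If $b_t=0$, the right-hand side is at least $29\eps/30$. Otherwise $\ip{b_t}{y_t}=\eps_t$, and \eqref{track} gives $\ip{b_t}{\bar\theta_t}\ge\eps_t-\frac{16}{15}\cdot\frac{\eps_t}2=\frac7{15}\eps_t$. The margin is then at least $7\eps/240>\eps/40$.

\emph{Step 4: the margin from $t_*$ on.} Suppose that $t_*<T$. Each $\bar\theta_{t,j}$ is a convex combination of its own pair of coordinates, so Step 1 and \eqref{track} give
$$\|\theta_{t_*}\|\ge\|\bar\theta_{t_*}\|\ge3\eps .$$
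For $t_*\le t<T$ we have $|g_{t,i}|=1$. Hence $\|g_t\|=2$ and $\omega_{t+1,i}=\omega_{t_*,i}\ge1/K_{t_*}$. Also $\|\hat m_{t+1}\|\le3\min\{T,N\}$, and both cases of \eqref{cases} imply $E\min\{T,N\}\le\eps^{-3}/16$. By \eqref{omega} and Lemma \ref{lem-clock},
\begin{align*}
\sum_{t_*\le t<T}\|\theta_{t+1}-\theta_t\|&\le3\min\{T,N\}\,K_{t_*}Eq_{t_*}\le\frac3{16}\eps^{-3}K_{t_*}^{-11}\\
&\le\frac3{16}\eps^{-3}(10\eps)^{11/2}\le2\eps,
\end{align*}
where the last step uses $\eps\le10^{-3}$. Thus $\ip{g_t}{\theta_t}=\|\theta_t\|_1\ge\eps$ for $t_*\le t<T$. \qed

\section{Proof of Theorem \ref{main}}\label{pf-main}

\emph{Upper bound.} Since $\tau\le N$, we have $\mu\le\bar\mu$. Since $\Gamma_T\le T$, the choice \eqref{tune} satisfies the hypotheses of Lemma \ref{lem-up}. Hence
\begin{equation}\label{trade}
R(T)\le9\kappa\Big(\frac T{2c\tau}+\sqrt{2\tau T}\Big).
\end{equation}
We have $1/\tau\le(1-\bar\mu)+(c^2/T)^{1/3}$ and $\sqrt\tau\le1+(T/c^2)^{1/6}$. Substituting gives $R(T)\le18\kappa\Psi$.

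\emph{Lower bound.} For $a>0$ let
$$\varphi_a(z)=\int_0^z\min\{1,s_+/a\}\,ds .$$
This function is nonnegative, convex, $1$-Lipschitz and $(1/a)$-smooth. It vanishes for $z\le0$ and equals $z-a/2$ for $z\ge a$.

Fix a rule. Given $\nu\in(0,1]$ and $\eps\le10^{-3}$, put $a=\eps/120$ and $\theta_0=\frac12\mathbf1\in\R^4$, and define
\begin{equation}\label{loss}
f_t(\theta)=\nu\,\varphi_a\Big(a+\frac13\ip{g_t}{\theta-\theta_t}\Big),
\end{equation}
with $g_t$ from Algorithm \ref{adv}. The vector $g_t$ is determined before $(\eta_t,\mu_t)$ is chosen. As the rule is deterministic, the whole sequence can be fixed in advance.

We have $f_t(\theta_t)=\ell:=\nu\eps/240$ and $\nabla f_t(\theta_t)=\nu g_t/3$. So \eqref{scale} and \eqref{red} apply, with $E=6(c+\ell)/\nu\le7\bar c/\nu$. If \eqref{cases} holds, Theorem \ref{margin} shows that $f_t(0)=0$, that $\|\nabla f_t\|\le1$, and that $f_t$ is $(120\nu/\eps)$-smooth. The instance is then realizable and $R(T)=T\ell$. We use two choices of $(\nu,\eps)$ and one standard example.

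\emph{Instance I.} For $\bar\mu<1$, take $\nu=1/120$ and $\eps=10^{-3}/(\bar cN)$. Then $EN\eps\le0.84$, so (b) holds, also for $T=\infty$. The instance is $1000\bar cN$-smooth and
$$R(T)\ge\frac{(1-\bar\mu)T}{C\bar c}.$$

\emph{Instance II.} Take $\nu=1/120000$ and $\eps=10^{-3}(\bar cT)^{-1/3}$. Then $ET\eps^3\le8.4\cdot10^{-4}$, so (a) holds. The instance is $(\bar cT)^{1/3}$-smooth and
$$R(T)\ge\frac{T^{2/3}}{C\bar c^{1/3}}.$$

\emph{Instance III.} This is the usual orthogonal example for the perceptron. Take $n=T$, $a=T^{-1/2}$ and $\theta_0=a\mathbf1$, and let $f_t$ be $\varphi_a$ applied to coordinate $t+1$. That coordinate has not moved before round $t$. The instance is realizable and $\sqrt T$-smooth, and $R(T)=\sqrt T/2$.

Since $\bar c=\kappa c$, the largest of these regrets is at least $\Psi/(C\kappa)$. \qed

For Remark \ref{rem}(iv), note that with constant $\mu$ the averaged momentum is $1-\mu$ times the running sum. The reduction \eqref{red} therefore holds with $(1-\mu)E$ in place of $E$. Take $\bar\mu=\mu$, $\nu=1/120$ and $\eps=10^{-3}/\bar c$. Then $(1-\mu)EN\eps\le0.84$, so (b) holds and $R(T)\ge T/(C\bar c)$.

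\section{Proof of Theorem \ref{smooth}}\label{pf-smooth}

Here $\bar c=c$ and $\kappa=1$. Part (ii) follows from Instance I, which is $L$-smooth when $L\ge1000cN$.

In part (i), the hypothesis gives $\tau\le N$. Put $\bar R=9/(\eta\tau)=486L\tau$. We prove $R(T)\le\bar R$ by induction, starting from $R(0)=0$. A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$. If $R(T-1)\le\bar R$, we therefore have
$$\Gamma_T\le2L\bar R+1\le3L\bar R=\frac{27L}{\eta\tau}.$$
Thus $\eta\Gamma_T\le27L/\tau\le2c$ and $\eta^2\tau^3\Gamma_T\le27L\eta\tau^2=1/2$. Lemma \ref{lem-up} gives $R(T)\le\bar R\le C(L+L^2/c)$.

For the lower bound, Instance III with $T=\lfloor L^2\rfloor$ is $L$-smooth and has regret at least $L/C$. This suffices if $c\ge L$. If $c<L$, Instance II with $T=\lfloor L^3/c\rfloor\ge1$ is $L$-smooth and has regret at least $L^2/(Cc)$. \qed

\section{Proof of Theorem \ref{general}}\label{pf-general}

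Put $\Lambda=14\bar c$, $J=\lfloor(T-1)/2\rfloor$ and $H=\lfloor J/(2\Lambda+2)\rfloor$. Then $H\ge T/(60\bar c)-2$, so it suffices to force regret at least $H/14-\Lambda$. If $H=0$, zero losses do this. Assume that $H\ge1$.

Take $f_0=0$, so that $r_0=\sqrt c$, $m_1=0$ and $\theta_1=0$. In the following rounds use
$$f_t(\theta)=\varphi_1\Big(\frac12+a_t^2\bar c-c+(-1)^t\frac{a_t}7(\theta-\theta_t)\Big),\qquad a_t\in\{6,7\}.$$
Then $F_t=a_t\sqrt{\bar c}$ and $v_t=(-1)^t/(14\sqrt{\bar c})$, whatever $a_t$ is. Since $\mu_t\in[0,1]$, induction gives $0\le(-1)^tm_{t+1}\le|v_t|$. By \eqref{budget}, the total distance travelled in these rounds is at most $14\sqrt{\bar c}\,r_0\le\Lambda$. Each $f_t$ is therefore affine on $[-\Lambda,\Lambda]$, which contains $\theta_t$ and $[-1,1]$.

Group the rounds in pairs $(2i+1,2i+2)$ and write $z_i=\theta_{2i+1}$. After seeing $z_i$, we can choose $(a_{2i+1},a_{2i+2})$ so that the two slopes add up to $s_i/7$, for either sign $s_i$. Let
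$$Y_i=\sum_{l<i}s_l,\qquad\psi_i=z_i+Y_i/H,\qquad s_i=\sign\psi_i .$$
Stop after $k$ pairs, where $k$ is the first index with $|Y_k|=H$ or $k=J$, and use zero losses afterwards.

Replacing $\theta_{2i+2}$ by $z_i$ in every pair changes the total loss by at most $\Lambda$. Hence the regret is at least $Z/7-\Lambda$, where $Z=\sum_{i<k}s_iz_i+|Y_k|$. Since $\sum_{i<k}s_iY_i=(Y_k^2-k)/2$ and $|Y_k|\le H$,
$$Z\ge\sum_{i<k}|\psi_i|+\frac{|Y_k|}2 .$$
If $|Y_k|=H$, then $Z\ge H/2$. Otherwise $k=J$. The choice of $s_i$ gives $|\psi_{i+1}|\ge|\psi_i|+1/H-|z_{i+1}-z_i|$, so $|\psi_i|\ge i/H-\Lambda\ge1$ for $J/2\le i<J$. Thus $Z\ge\lfloor J/2\rfloor\ge H$. In both cases the regret is at least $H/14-\Lambda$. \qed

\end{document}
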